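# Automatic Differentiation of Sketched Low-Rank Approximation: Forward Mode Is Dimension-Free, Reverse Mode Cannot Be

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncation to rank $k$ is a common step in programs that are differentiated, and its derivative blows up when the $k$th singular value gap closes. We ask how much can be gained by substituting an arbitrary randomized approximation and differentiating it with the seed held fixed. The input is a real $n\times d$ matrix, with $n\ge d\ge3$ and $1\le k<d$. The output must have rank at most $k$, be weakly differentiable in the input, and have squared Frobenius error within $1+\epsilon$ of optimal with probability $1-\delta$. Both $\epsilon$ and $\delta$ lie below an absolute constant.

For forward mode, the best possible worst-case second moment of a directional derivative is $\Theta(\epsilon^{-2}\log(1/\delta))$. It does not depend on the spectrum, rank or dimensions, and it is attained using a Gaussian sketch with $O((k+\log(1/\delta))/\epsilon^2)$ rows. For reverse mode, every algorithm has worst-case gradient second moment $\Omega((d+k/\epsilon^2)\log(1/\delta))$ over 1-Lipschitz losses. An algorithm that uses a full SVD comes within a factor $O(k)$ of this bound. Both lower bounds come from the absence of a continuous line field on the sphere.

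## 1 Introduction

Liao, Pearlmutter, Potluru and Woodruff (2020) studied how to propagate derivatives through sketched least squares. They sought efficient and unbiased derivatives, and compared differentiating a sketched computation with sketching an exact derivative. For the first approach, their forward mode bound is favorable, while their reverse mode bound contains a large term caused by the sketching matrix. They ended by asking about low-rank approximation.

For low-rank approximation the exact derivative is unbounded, so approximating it does not help. We determine what the other approach can achieve, over all randomized algorithms. The difference between the two modes turns out to be a property of the problem, which no choice of sketch removes.

### 1.1 Low-Rank Approximation

Let $A$ have singular values $\sigma_1\ge\dots\ge\sigma_d$. Its truncated SVD $A_k$ has the least squared Frobenius error among matrices of rank at most $k$, namely $\tau(A)=\sum_{a>k}\sigma_a^2$. The derivative of $A\mapsto A_k$ has norm $(1-\sigma_{k+1}/\sigma_k)^{-1}$ (Breiding and Vannieuwenhoven, 2021).

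### 1.2 Sketched Low-Rank Approximation

Sketching trades error $(1+\epsilon)\tau(A)$ and failure probability $\delta$ for speed (Halko et al., 2011; Woodruff, 2014). The same slack lets an algorithm choose freely among nearly tied singular directions. We use this freedom to control derivatives.

### 1.3 Algorithmic Differentiation

Let $J$ be the Jacobian of a randomized map $F$ with its seed fixed. Forward mode automatic differentiation (AD) returns $J\dot A$ for a perturbation $\dot A$. Reverse mode returns $J^{\mathrm T}\nabla\ell(F(A))$ for a loss $\ell$. If $F$ has jumps, AD ignores them and is in general biased. If $F$ is weakly differentiable, and $F$ and $J$ are locally integrable in expectation, then by Fubini's theorem both outputs are unbiased derivatives of the corresponding expected values. It remains to control their second moments.

### 1.4 Our Contributions

- We find the optimal forward mode second moment up to absolute constants, and attain it from a small sketch of the input.
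- We show that reverse mode must lose a factor linear in the dimension. This bound is tight for bounded $k$. For general $k$, a factor $k$ remains open.
- We show that a positive failure probability is necessary: if $\delta=0$ and $\epsilon$ is small, both worst-case second moments are infinite.

## 2 Main Results

Throughout, $1\le k<d\le n$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the operator norm. The symbols $\lesssim,\gtrsim$ hide absolute constants.

**Definition 1.** An *$(\epsilon,\delta)$-truncation* is a jointly measurable random map $F:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ such that:

1. $F(A)$ has rank at most $k$;
2. for each $A$, $\|A-F(A)\|^2\le(1+\epsilon)\tau(A)$ with probability at least $1-\delta$;
3. almost surely $F$ is weakly differentiable, that is, $F\in W^{1,1}_{\rm loc}$.

Let $\mathcal V_{\rm fwd},\mathcal V_{\rm rev}\in[0,\infty]$ be the least numbers such that, for almost every $A$,
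$$\mathbb E\|J\dot A\|^2\le\mathcal V_{\rm fwd}\|\dot A\|^2,\qquad \mathbb E\|J^{\mathrm T}\nabla\ell(F(A))\|^2\le\mathcal V_{\rm rev}$$
for all $\dot A$ and all 1-Lipschitz $C^1$ losses $\ell$.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for $d\ge3$, $0<\epsilon\le c_0$ and $0\le\delta\le c_0$, every $(\epsilon,\delta)$-truncation has*
$$\mathcal V_{\rm fwd}\gtrsim\frac{\log(1/\delta)}{\epsilon^2},\qquad \mathcal V_{\rm rev}\gtrsim\Big(d+\frac k{\epsilon^2}\Big)\log\frac1\delta .$$
*For $\delta=0$ both are infinite.*

**Theorem 3.** *For $0<\epsilon,\delta\le1/2$ there is an $(\epsilon,\delta)$-truncation $F(A)=A\,Q(A)$, computed from the SVD of $A$, with*
$$\mathcal V_{\rm fwd}\lesssim\frac{\log(1/\delta)}{\epsilon^2},\qquad \mathcal V_{\rm rev}\lesssim k\Big(d+\frac k{\epsilon^2}\Big)\log\frac1\delta .$$

**Theorem 4.** *For $0<\epsilon,\delta\le1/2$, the forward bound of Theorem 3 is also attained by an $(\epsilon,\delta)$-truncation $A\,Q(\Phi A)$. Here $\Phi$ is Gaussian with $m=O((k+\log(1/\delta))/\epsilon^2)$ rows, or the identity if $m\ge n$. Given the seed, computing the output in factored form takes $O(m\,\mathrm{nnz}(A)+nk+dm^2)$ arithmetic operations and $O(1)$ eigendecompositions of order $O(m)$.*

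For these algorithms the mean of the reverse mode gradient has squared norm at most $\mathcal V_{\rm fwd}$. For large $d$, the second moment forced by Theorem 2 is therefore almost entirely variance.

## 3 Automatic Differentiation (AD) of a Randomized Truncation

### 3.1 Notation and Standard Facts

A dot denotes the derivative in direction $\dot A$. Eigenvalues $\lambda_i$ are in decreasing order. We use two standard facts.

**(F1)** If $f$ is $L$-Lipschitz, then $\|f(M)-f(M')\|\le L\|M-M'\|$ for symmetric $M,M'$.

**(F2)** If $G$ is an $m\times q$ standard Gaussian matrix, $m-q\ge4$ and $t\ge1$, then
$$\Pr\Big[\sigma_{\min}(G)^{-1}\ge \tfrac{e\sqrt m}{m-q+1}\,t\Big]\le t^{-(m-q+1)}$$
(Halko et al., 2011, Proposition 10.4).

**Lemma 5.** *Let $W=\sum_i\theta_ig_ig_i^{\mathrm T}$ be a finite sum, with $\theta_1\ge\theta_2\ge\dots\ge0$ and independent standard Gaussian $g_i\in\mathbb R^m$. Put $t_j(W)=\sum_{i>j}\lambda_i(W)$. For $j<q\le m$, $p>0$ and an $m\times q$ standard Gaussian $G$,*
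$$\mathbb E\,t_j(W)^{-p}\le\Big(\frac{q-j}{q}\sum_{i\ge q}\theta_i\Big)^{-p}\,\mathbb E\,\sigma_{\min}(G)^{-2p}.$$

*Proof.* Grouping the vectors into consecutive blocks $G_l$ of size $q$ gives $W\succeq\sum_{l\ge1}\theta_{lq}G_lG_l^{\mathrm T}$. The function $t_j$ is a minimum of traces against projectors, so it is monotone and superadditive. Hence $t_j(W)\ge(q-j)\sum_l\theta_{lq}\sigma_{\min}(G_l)^2$. Now use $\sum_l\theta_{lq}\ge q^{-1}\sum_{i\ge q}\theta_i$ and Jensen's inequality. □

### 3.2 The Construction

The construction and its analysis need only $n,d>k$; if $n<d$, the extra singular values are zero. If $\operatorname{rank}A<k$, let $Q$ project onto the row space of $A$. Otherwise put $\sigma=\sigma_k$ and $\gamma=\tau(A)/k$, and let $v_a$ be the right singular vectors.

**Step 1: average the top-$k$ indicator over spectral bands.** Set
$$h(s)=\log s+\epsilon^{-1}\log(s^2+\gamma),\qquad h_a=h(\sigma_a),\qquad h(0)=-\infty .$$
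For $j\in\mathbb Z$, let $\varphi_j(x)=\cos(\pi(x-j)/2)$ if $|x-j|\le1$, and $0$ otherwise. Then $\sum_j\varphi_j^2=1$ on $\mathbb R$. For the at most two $j$ with $|j-h_k|<1$, put
$$n_j=\sum_{a}\varphi_j(h_a)^2,\qquad \mu_j=\frac1{n_j}\sum_{a\le k}\varphi_j(h_a)^2 .$$
Put $\mu_j=1$ for larger $j$ and $\mu_j=0$ for smaller $j$. These values agree with the displayed ratio whenever it is defined. Let
$$x_a=\sum_j\mu_j\varphi_j(h_a)^2,\qquad X_0=\sum_ax_av_av_a^{\mathrm T}.$$
Then $0\preceq X_0\preceq I$ and $\operatorname{tr}X_0=k$.

**Step 2: pad and sketch.** Fix $r=10$, and define
$$X=X_0\oplus\tfrac12I_{2r},\qquad U=X^{1/2},\qquad V=(I-X)^{1/2},\qquad S=UV.$$
Draw a standard Gaussian $\Omega\in\mathbb R^{(d+2r)\times(k+r)}$, and let $\Pi$ project onto the orthogonal complement of its range. Set
$$Z=(X-\Pi)^{-1}S,\qquad P=X+SZ=\begin{pmatrix}P_0&\Gamma\\ \Gamma^{\mathrm T}&T\end{pmatrix},\tag{1}$$
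where $T$ is $2r\times2r$. We will see that $P$ is a projector, so at most $2r$ eigenvalues of $P_0$ lie strictly between $0$ and $1$.

**Step 3: break the remaining ties.** Independently draw $\Xi$ uniformly from the symmetric $2r\times2r$ matrices with $\|\Xi\|_2\le1/2$. Let $\eta$ be a small constant multiple of $\sqrt\delta$, and put
$$B=P_0+\Gamma\Xi\Gamma^{\mathrm T},\quad y_+=\lambda_k(B),\quad y_-=\lambda_{k+1}(B),\quad w=\max\{y_+-y_-,\ \eta\,y_-(1-y_-)\}.$$
Finally, set
$$Q=\psi(B),\qquad \psi(t)=\min\{1,\max\{0,(t-y_-)/w\}\}.$$
Thus $\operatorname{rank}Q\le k$. If $X-\Pi$ is singular or $w=0$, set $Q=0$.

The analysis rests on the two quantities
$$\rho=\min\{\lambda_r(T),\lambda_r(I-T)\},\qquad N=ZZ^{\mathrm T}.$$
Matrix entries refer to the singular bases of $A$, followed by the padding coordinates, on which $x_a=1/2$.

### 3.3 Analysis of the Three Steps

Call $A$ *generic* if it has full rank, its nonzero singular values are simple, and no $h_a$ is an integer. Almost every $A$ is generic, and $U,V$ are smooth there.

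**Lemma 6.** *If $x_a\in\{0,1\}$ then $x_a=\mathbf 1_{a\le k}$. For every other $a\le d$,*
$$e^{-2}\le\sigma_a/\sigma\le e^2,\qquad e^{-2\epsilon}\le\frac{\sigma_a^2+\gamma}{\sigma^2+\gamma}\le e^{2\epsilon}.\tag{2}$$
*The maps $U,V$ are locally Lipschitz on $\{\operatorname{rank}A\ge k\}$. At generic $A$,*
$$\|\dot U\|+\|\dot V\|\lesssim\|\dot A\|/(\epsilon\sigma).\tag{3}$$
*Moreover, there are weights $\alpha_b\ge0$ with $\sum_b\alpha_b\lesssim(d+k/\epsilon^2)/\sigma^2$ such that, for all $\dot A$ and every matrix $M$ with rows $M_b$,*
$$\|\dot UM\|^2+\|\dot VM\|^2\le\|\dot A\|^2\sum_b\alpha_b\|M_b\|^2.\tag{4}$$

*Proof.* A band with $\varphi_j(h_a)>0$ has $\mu_j>0$ if $a\le k$, and $\mu_j<1$ if $a>k$. This gives the first claim. The function
$$u(s)=\Big(\sum_j\mu_j\varphi_j(h(s))^2\Big)^{1/2}$$
is $0$ below, and $1$ above, the window $|h(s)-h_k|<2$. Both summands of $h$ are increasing, which gives (2).

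The matrix $U$ has eigenvalues $u(\sigma_a)$. We treat $U$ only; for $V$, replace $\mu_j$ by $1-\mu_j$. Division enters only through the vectors $pz/\|z\|$, where $z=(\varphi_j(h_a))_a$ and $p=\sqrt{\mu_jn_j}$. This expression is Lipschitz on $\{0\le p\le\|z\|\}$. Together with (F1), this gives local Lipschitz continuity.

First freeze $\gamma$ and the $\mu_j$. Since $|du/dh|\le\pi/2$, the Lipschitz constant of $u$ is $O(L)$, where
$$L=\frac1\sigma\Big(1+\frac{\sigma^2}{\epsilon(\sigma^2+\gamma)}\Big)\lesssim\frac1{\epsilon\sigma}.$$
Call $b$ *near* if $e^{-3}\le\sigma_b/\sigma\le e^3$. The number $\nu$ of near indices satisfies
$$\nu\le k+e^6\tau/\sigma^2\lesssim k(\sigma^2+\gamma)/\sigma^2.$$
Put $\kappa_b=L$ for near $b$, and $\kappa_b=1/\sigma$ for the other $b\le d$. Every divided difference of $u$ at $\sigma_b$ is $O(\kappa_b)$. The perturbation formula
$$\dot U_{ab}=\frac{u(\sigma_a)-u(\sigma_b)}{\sigma_a^2-\sigma_b^2}\,(\sigma_a\dot A_{ab}+\sigma_b\dot A_{ba})$$
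and its diagonal limit show that the frozen part of $\dot U_{ab}$ is $O(\kappa_b(|\dot A_{ab}|+|\dot A_{ba}|))$. The bound on $\nu$ gives $\sum_b\kappa_b^2\lesssim(d+k/\epsilon^2)/\sigma^2$.

The motion of $\gamma$ and $\mu_j$ affects only near diagonal entries. Since $|\dot\gamma|\le2\sqrt{\gamma/k}\,\|\dot A\|$, its contribution to each such $\dot h_a$ is $O(\xi\|\dot A\|)$, where
$$\xi=\frac{\sqrt{\gamma/k}}{\epsilon(\sigma^2+\gamma)},\qquad \nu\xi^2\lesssim(\epsilon\sigma)^{-2}.$$
So the vector of near $\dot h_a$ has norm $O(\|\dot A\|/(\epsilon\sigma))$. It follows that $\sqrt{\mu_j}=p/\|z\|$ has derivative $O(\|\dot A\|/(\epsilon\sigma\sqrt{n_j}))$. The total contribution to a near $\dot U_{aa}$ is therefore $O(\xi_a\|\dot A\|)$, where
$$\xi_a=\xi+\frac1{\epsilon\sigma}\sum_{|j-h_k|<1}\frac{\varphi_j(h_a)}{\sqrt{n_j}}.$$
With $\xi_a=0$ for the other indices, $\sum_a\xi_a^2\lesssim(\epsilon\sigma)^{-2}$. This proves (3). Cauchy–Schwarz in each row proves (4), with $\alpha_b$ a constant multiple of $\kappa_b^2+\xi_b^2$ and $\alpha_b=0$ on the padding. □

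The substitution $(X_0,\Pi,k)\mapsto(I-X_0,I-\Pi,d-k)$ preserves the form of Step 2. It replaces $P$ by $I-P$ and leaves $N$ and $\rho$ unchanged. We call it *duality*.

**Lemma 7.** *Along any fixed segment of matrices of rank at least $k$, almost surely $X-\Pi$ is invertible throughout. Whenever it is invertible, $P$ is an orthogonal projector of rank $k+r$. If $0\prec X\prec I$, its range is that of $f\Omega$, where $f=UV^{-1}$.*

*Proof.* If $Xy=\Pi y$, then $y^{\mathrm T}Xy=\|\Pi y\|^2=\|Xy\|^2$, so $Sy=0$. Hence $y=y_1+y_0$ with $Xy_1=y_1$ and $Xy_0=0$, and then $y_1\in\operatorname{range}\Pi$ and $y_0\in\ker\Pi$.

By duality it suffices to exclude a unit vector $y_1$ of this kind. Place a grid of mesh $s$ on the segment. The trace condition gives $\lambda_{k+1}(X)\le k/(k+1)$. So such a $y_1$ lies within $O(s)$ of the top-$k$ eigenspace of $X$ at some grid point, where the constant may depend on the segment and dimensions. The restriction of $\Omega^{\mathrm T}$ to that eigenspace then has a singular value $O(s\|\Omega\|_2)$. For $\|\Omega\|_2$ below any fixed bound, (F2) and a union bound give probability $O(s^{r})$. Let $s\to0$.

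Now let $0\prec X\prec I$. For $z\in\ker\Pi$ we have $(X-\Pi)z=Xz=Sfz$, so $Pfz=Xfz+Sz=fz$. Similarly $Pf^{-1}z=0$ for $z\in\operatorname{range}\Pi$. These two families of vectors form orthogonal complements, which identifies $P$. The general case follows by continuity. □

The next lemma explains the padding: a constant number of extra coordinates keeps the sketch well conditioned for every $k$, $d$ and spectrum.

**Lemma 8.** *For every $X_0$ with $0\preceq X_0\preceq I$ and trace $k$, we have $\mathbb E\rho^{-4}\lesssim1$ and $\mathbb EN_{aa}^4\lesssim1$ for all $a$.*

*Proof.* By mixing $X_0$ with $(k/d)I$ and using Fatou's lemma, we may assume $0\prec X\prec I$. Let $\omega_a$ be the rows of $\Omega$, and $f_a^2=x_a/(1-x_a)$. Put $M_0=\sum_{a\le d}f_a^2\omega_a\omega_a^{\mathrm T}$. Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $(M_0+I)^{-1}$, and let $\theta_*=\sum_{i\ge r}\theta_i$.

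For $\lambda\ge1$, define
$$R_a=(M_0-f_a^2\omega_a\omega_a^{\mathrm T}+\lambda I)^{-1},\qquad q_a=\omega_a^{\mathrm T}R_a\omega_a.$$
The Sherman–Morrison formula and the tangent bound for a concave function at $q_a=1$ give
$$k+r-\lambda\operatorname{tr}(M_0+\lambda I)^{-1}=\sum_{a\le d}\frac{f_a^2q_a}{1+f_a^2q_a}\le k+\sum_{a\le d}x_a(1-x_a)(q_a-1).$$
Suppose $\theta_*\le1/(2\lambda)$. Then $\lambda\operatorname{tr}(M_0+\lambda I)^{-1}\le r-\frac12$, so a fixed weighted average of the $q_a$ exceeds $1$. By interlacing, also $\operatorname{tr}R_a\le(r+1)/\lambda$ for all $a$. Since $R_a$ is independent of $\omega_a$, Jensen's inequality gives
$$\Pr[\theta_*\le1/(2\lambda)]\le\max_a\mathbb E\big[q_a^5\,\mathbf 1\{\operatorname{tr}R_a\le(r+1)/\lambda\}\big]\lesssim\lambda^{-5}.$$
Hence $\mathbb E\theta_*^{-4}\lesssim1$.

Let $\Omega_2$ consist of the padding rows, and put $W=\Omega_2(M_0+I)^{-1}\Omega_2^{\mathrm T}$. Then
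$$T=\Omega_2(M_0+\Omega_2^{\mathrm T}\Omega_2)^{-1}\Omega_2^{\mathrm T}\succeq W(I+W)^{-1}.$$
Also $\lambda_r(W)\ge t_{r-1}(W)/(r+1)$. Condition on $M_0$ and apply Lemma 5 with $(m,q,j,p)=(2r,r,r-1,4)$. By (F2), this yields $\mathbb E\lambda_r(T)^{-4}\lesssim1$. Duality gives the bound for $\rho$.

Since $SZ=P-X$ and $P^2=P$,
$$N_{aa}=P_{aa}/f_a^2+f_a^2(1-P_{aa}).$$
By duality it suffices to bound the first term, and only when $f_a<1$. Fix a padding index $i$, and let $M'$ be $M_0+\Omega_2^{\mathrm T}\Omega_2$ with the terms $a$ and $i$ removed. Then
$$\frac{P_{aa}}{f_a^2}\le\omega_a^{\mathrm T}(M'+f_a^2\omega_i\omega_i^{\mathrm T})^{-1}\omega_a\ \overset{\rm law}{=}\ \omega_i^{\mathrm T}(M'+f_a^2\omega_a\omega_a^{\mathrm T})^{-1}\omega_i=\frac{T_{ii}}{1-T_{ii}}.$$
The law of $T$ is orthogonally invariant, and $r$ eigenvalues of $I-T$ are at least $\rho$. So $1-T_{ii}$ stochastically dominates $\rho$ times an independent $\mathrm{Beta}(5,5)$ variable. Both factors have bounded inverse fourth moments. □

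**Lemma 9.** *Condition on $\Omega$, with $P$ defined and $\rho>0$. Then $0\preceq B\preceq I$, at most $2r$ eigenvalues of $B$ lie in $(0,1)$, and $0<w\le1-y_-$. The relative gap $g=(y_+-y_-)/(y_-(1-y_-))\in[0,\infty]$ satisfies $\Pr[g<s]\lesssim s^2$, and*
$$\mathbb E_\Xi\,w^{-2}\lesssim\rho^{-2}\log(1/\delta).\tag{5}$$

*Proof.* Put $R=(T(I-T))^{1/2}$ and $B'=I-T+R\Xi R$. Then
$$\tfrac12(I-T)\preceq B'\preceq\tfrac32(I-T),\qquad \tfrac12T\preceq I-B'\preceq\tfrac32T.\tag{6}$$
From $P^2=P$ we get $\Gamma^{\mathrm T}\Gamma=R^2$, $P_0\Gamma=\Gamma(I-T)$ and $\Gamma\Gamma^{\mathrm T}=P_0(I-P_0)$. The polar factor of $\Gamma$ therefore identifies $B$ on $\operatorname{range}\Gamma$ with $B'$ on $\operatorname{range}R$. On the orthogonal complements, $B=P_0$ and $B'=I-T$ are projectors. Since $\operatorname{tr}P_0=k-r+\operatorname{tr}(I-T)$, their ranks differ by $k-r$. Consequently
$$y_+=\lambda_r(B')\ge\rho/2,\qquad y_-=\lambda_{r+1}(B')\le1-\rho/2 .$$
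One of $y_+$ and $1-y_-$ is at least $1/2$, so
$$\rho/4\le y_+(1-y_-)\le y_-(1-y_-)+(y_+-y_-).$$
Thus $w\ge(\rho/8)\min\{1,\max(g,\eta)\}$. This proves the first assertions, and reduces (5) to the tail bound for $g$.

For the tail bound we may take $s$ small. By Fatou's lemma we may also assume $0\prec T\prec I$. Then $B'$ is uniform on $\mathcal B_{1/2}$, where $\mathcal B_c=\{I-T+R\Xi R:\|\Xi\|_2\le c\}$. Let $\mathcal E$ be the subset on which $0<g<s$.

For $t\in[\frac14,\frac12]$, let $\Psi_t$ replace each of the top $r$ eigenvalues $y$ by $y+ty(1-y)$, keeping the eigenvectors. This map is injective on $\mathcal E$. By (6),
$$B'(I-B')=\big(B'^{-1}+(I-B')^{-1}\big)^{-1}\preceq\tfrac32R^2,$$
so $\Psi_t(\mathcal E)\subset\mathcal B_2$.

The Jacobian determinant of $\Psi_t$ is the product of the derivatives of the eigenvalue maps and the ratios of new to old eigenvalue gaps. Every factor is at least $1/2$. On $\mathcal E$, the ratio of $y_+(1-y_+)$ to $y_-(1-y_-)$ is within $s$ of $1$. So the factor for the pair $(r,r+1)$ is $\gtrsim1/s$, and the new relative gap is within $2s$ of $t$.

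Values of $t$ spaced $4s$ apart thus give $\gtrsim1/s$ disjoint images, each of volume $\gtrsim\operatorname{vol}(\mathcal E)/s$. Since $r$ is fixed, $\operatorname{vol}\mathcal B_2\lesssim\operatorname{vol}\mathcal B_{1/2}$. The tail bound follows. □

**Lemma 10.** *For each $A$, with probability at least $1-\delta$, $Q$ is an orthogonal projector and $\|A-AQ\|^2\le(1+O(\epsilon))\tau(A)$. Almost surely, $F=AQ$ is locally Lipschitz near any fixed segment of matrices of rank at least $k$. For almost every $A$, almost surely, every $\dot A$ satisfies*
$$\|\dot Q\|\lesssim\|\dot P\|/w,\qquad \|\dot F\|\lesssim\|\dot A\|+\sigma\|\dot Q\|.\tag{7}$$

*Proof.* We may assume $\operatorname{rank}A\ge k$. If $x_a\in\{0,1\}$ then $Sv_a=0$, so $Pv_a=Bv_a=Qv_a=x_av_a$. By Lemma 9, $g\ge\eta$ with probability $1-O(\eta^2)\ge1-\delta$, and then $Q$ is a rank-$k$ projector.

Suppose that $k_1$ of the indices $a\le k$, and $k_2$ of the indices $k<a\le d$, have $0<x_a<1$. Then $Q$ differs from the optimal projector only on the span of these $v_a$, where both have rank $k_1$. By (2), the excess error is $O(\epsilon\min(k_1,k_2)(\sigma^2+\gamma))$. This is $O(\epsilon\tau)$, because $k_2\sigma^2\le e^4\tau$ and $k_1\gamma\le\tau$.

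Along a fixed segment, $P$ and $\rho$ are almost surely Lipschitz by Lemmas 6 and 7. By Lemma 8, $\int\rho^{-4}<\infty$ almost surely, so $\rho$ has no zero on the segment. Hence $w>0$ throughout, and $Q$ is locally Lipschitz. Rademacher's and Fubini's theorems give almost sure differentiability at almost every $A$.

Clearly $\|\dot B\|\lesssim\|\dot P\|$. If $g>\eta$, then $Q$ is locally a spectral projector with gap $w$, so $\|\dot Q\|\lesssim\|\dot B\|/w$. If $g\le\eta$, then $[y_-,y_-+w]\subset(0,1)$ contains at most $2r$ eigenvalues, and its endpoints move at speed $O(\|\dot B\|)$. Their motion contributes $O(\|\dot B\|/w)$, and (F1) bounds the rest.

For the last inequality, freeze $\sigma$. Take a smooth cutoff $\chi$ equal to $1$ on $[0,e^3\sigma]$ and $0$ on $[e^4\sigma,\infty)$, with $|\chi'|\lesssim1/\sigma$. Put $H=\chi((A^{\mathrm T}A)^{1/2})$ and $A_\chi=AH$. Applying (F1) to the symmetric dilation of $A$ gives
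$$\|A_\chi\|_2\lesssim\sigma,\qquad\|\dot A_\chi\|+\sigma\|\dot H\|\lesssim\|\dot A\|.\tag{8}$$
By (2), $I-Q=H(I-Q)$ in a neighborhood of $A$. Differentiating $F=A-A_\chi(I-Q)$ proves (7). □

## 4 Forward Mode AD

### 4.1 The Upper Bound

**Lemma 11.** *At generic $A$, $\mathbb E[\rho^{-2}\|\dot P\|^2]\lesssim\|\dot U\|^2+\|\dot V\|^2$.*

*Proof.* Differentiating (1) gives
$$\dot P=\dot X+\dot SZ+Z^{\mathrm T}\dot S-Z^{\mathrm T}\dot XZ,\tag{9}$$
and $\|\dot X\|+\|\dot S\|\lesssim\|\dot U\|+\|\dot V\|$. Lemma 8 and Hölder's inequality give
$$\mathbb E[\rho^{-2}(1+N_{aa})(1+N_{bb})]\lesssim1.\tag{10}$$
Conjugating $\Pi$ by a diagonal sign matrix preserves its law, fixes $\rho$, and conjugates $N$. Hence $\mathbb E[\rho^{-2}N]$ is diagonal, and $\mathbb E[\rho^{-2}\|\dot SZ\|^2]\lesssim\|\dot S\|^2$.

Split $\dot X$ into its diagonal part $\dot X^{\rm d}$ and its off-diagonal part $\dot X^{\rm o}$. Averaging over the signs gives
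$$\mathbb E[\rho^{-2}\|Z^{\mathrm T}\dot X^{\rm o}Z\|^2]=\sum_{a\ne b}\dot X_{ab}^2\,\mathbb E[\rho^{-2}(N_{aa}N_{bb}+N_{ab}^2)]\lesssim\|\dot X\|^2,$$
since $N_{ab}^2\le N_{aa}N_{bb}$.

For the diagonal part, $\dot X_{aa}=2U_{aa}\dot U_{aa}=-2V_{aa}\dot V_{aa}$. So $\dot X^{\rm d}=S\operatorname{diag}(\beta)$, with $\beta_a=2(V_{aa}\dot U_{aa}-U_{aa}\dot V_{aa})$. As $\|SZ\|_2=\|P-X\|_2\le1$,
$$\|Z^{\mathrm T}\dot X^{\rm d}Z\|^2\le\sum_a\beta_a^2N_{aa}.$$
Apply (10) once more. □

Combining Lemma 11 with (3), (5) and (7) gives
$$\sigma^2\,\mathbb E\|\dot Q\|^2+\mathbb E\|\dot F\|^2\lesssim\epsilon^{-2}\log(1/\delta)\,\|\dot A\|^2.\tag{11}$$
Almost every line parallel to a coordinate axis avoids $\{\operatorname{rank}A<k\}$. By Lemma 10 and Fubini's theorem, $F$ is almost surely locally absolutely continuous on almost all such lines. It is locally bounded, and by (11) its partial derivatives are almost surely locally square integrable. Hence $F\in W^{1,2}_{\rm loc}$. After rescaling $\epsilon$, $F$ is an $(\epsilon,\delta)$-truncation with the forward bound of Theorem 3.

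### 4.2 Sketch and Differentiate

*Proof of Theorem 4.* Let $m$ be a large constant multiple of $(k+\log(1/\delta))/\epsilon^2$. If $m\ge n$, take $\Phi=I$; only the cost, treated at the end, needs proof. Otherwise let $\Phi$ have independent $N(0,1/m)$ entries, and put $\tilde A=\Phi A$. In this proof $Q$, $H$ and $\sigma$ refer to $\tilde A$.

With probability $1-\delta$, all orthogonal projectors $Q'$ of rank at most $k$ satisfy $\|\tilde A(I-Q')\|^2=(1\pm\epsilon)\|A(I-Q')\|^2$ (Cohen et al., 2015; Musco and Musco, 2020, Corollary 7). With Lemma 10, this gives the required accuracy after rescaling $\epsilon$ and $\delta$.

Let $\zeta$ be the least number with $\|Ay\|\le\zeta(\|\tilde Ay\|+\sigma\|y\|)$ for all $y$. We claim that $\mathbb E\zeta^4\lesssim1$. Let $1/\beta$ be the least singular value of $\Phi$ on the column space of $A_k$. Then
$$\|Ay\|\le\beta\|\tilde Ay\|+\big(\beta\|\Phi(A-A_k)\|_2+\sigma_k(A)\big)\|y\|.$$
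Put $s^2=\sigma_k(A)^2+m^{-1}\sum_{i\ge2k}\sigma_i(A)^2$. The following three variables have bounded twelfth moments.

- For $\beta$, this follows from (F2).
- For $\|\Phi(A-A_k)\|_2/s$, use Gaussian concentration and $\mathbb E\|\Phi M\|_2\le\|M\|_2+\|M\|/\sqrt m$ (Halko et al., 2011, Proposition 10.1).
- For $s/\sigma$, note that $\sigma\ge\sigma_k(A)/\beta$ and $\sigma^2\ge t_k(\tilde A\tilde A^{\mathrm T})/m$. Apply Lemma 5 with $\theta_i=\sigma_i(A)^2/m$ and $(q,j,p)=(2k,k,6)$, followed by (F2).

Hölder's inequality proves the claim.

Differentiating $F=A-AH(I-Q)$ gives
$$\dot F=\dot AQ-A\dot H(I-Q)+AH\dot Q .$$
By (8) applied to $\tilde A$,
$$\|AH\|_2\lesssim\zeta\sigma,\qquad \|A\dot H\|\lesssim\zeta(\|\tilde A\dot H\|+\sigma\|\dot H\|)\lesssim\zeta\|\Phi\dot A\|.$$
The map $A\mapsto\Phi A$ is onto, so (11) applies to $\tilde A$ for almost every $A$. It yields
$$\mathbb E\|\dot F\|^2\lesssim\|\dot A\|^2+\epsilon^{-2}\log(1/\delta)\,\mathbb E[\zeta^2\|\Phi\dot A\|^2]\lesssim\epsilon^{-2}\log(1/\delta)\|\dot A\|^2,$$
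using $\mathbb E\|\Phi\dot A\|^4\le3\|\dot A\|^4$. Weak differentiability follows as in Section 4.1.

All three steps take place in the span of the rows of $\Phi A$, the padding coordinates and the columns of $\Omega$. This space has dimension $O(m)$, which gives the stated cost. □

### 4.3 The Lower Bound

Let $F$ be any $(\epsilon,\delta)$-truncation. Fix a large absolute constant $C_0$, put $\Delta=C_0\epsilon$, and take $c_0$ small in terms of $C_0$. Let
$$D=\operatorname{diag}(s_1,\dots,s_d)=\operatorname{diag}(\underbrace{1+\Delta,\dots,1+\Delta}_{k-1},\,1,\,1,\,1-\Delta,\,0,\dots,0),$$
where the list stops after $d$ entries. Then $\tau(D)\le2$.

For orthogonal $O$ with columns $o_a$, put $A_O=ODO^{\mathrm T}$. We pad with zero rows as needed. Let $E$ be uniform in the ball $\|E\|\le\epsilon/100$, independently of the seed. Call $O$ *good* if $F$ meets its error guarantee at $A_O+E$.

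The algorithm must discard one line from the tied plane spanned by $o_k$ and $o_{k+1}$. We record its choice as follows. Take a smooth $\chi_0$ equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $i,j\in\{k,k+1\}$, define
$$\ell^O_{ij}(M)=\chi_0(\|A_O-M\|)\;o_i^{\mathrm T}(A_O-M)o_j,\qquad Y(O)=\sum_{i,j}\ell^O_{ij}\big(F(A_O+E)\big)\,o_io_j^{\mathrm T}.$$
These four losses are smooth and $O(1)$-Lipschitz.

**Lemma 12.** *If $O$ is good, then $\|Y(O)-vv^{\mathrm T}\|\le1/10$ for some unit vector $v$ in the tied plane.*

*Proof.* Work in the basis $O$, and write $F$ for the output. Since $\sqrt\tau$ is 1-Lipschitz, $\|D-F\|^2\le\tau(D)+3\epsilon$. In particular the cutoff equals $1$. Let $K$ be a rank-$k$ orthogonal projector whose range contains the row space of $F$. Then
$$\|D-F\|^2-\tau(D)=\|DK-F\|^2+\sum_{a<k}(s_a^2-1)(1-K_{aa})+\sum_{b>k+1}(1-s_b^2)K_{bb}.$$
Hence $\|DK-F\|^2\le3\epsilon$, and
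$$\beta:=\sum_{a<k}(1-K_{aa})+\sum_{b>k+1}K_{bb}\le3/C_0 .$$
Let $K'$ be the $2\times2$ block of $K$ on the tied plane. Then $|\operatorname{tr}K'-1|\le\beta$, and
$$\operatorname{tr}(K'-K'^2)\le\sum_{a\ne k,k+1}K_{aa}(1-K_{aa})\le\beta .$$
So $I_2-K'$ is within $O(\beta)$ of a rank-one projector. Finally, $Y$ is within $\sqrt{3\epsilon}$ of $I_2-K'$. □

Now let $O$ be Haar distributed, independently of $E$ and the seed, and evaluate $F$ and $J$ at $A_O+E$. For $b\notin\{k,k+1\}$, put $L_b=e_ke_b^{\mathrm T}-e_be_k^{\mathrm T}$. Along the rotation $Oe^{tL_b}$, the input has initial velocity
$$\dot A_b=(s_b-1)(o_ko_b^{\mathrm T}+o_bo_k^{\mathrm T}).$$

**Lemma 13.** *For every $b\notin\{k,k+1\}$,*
$$\sum_{i,j}\mathbb E\big\langle J^{\mathrm T}\nabla\ell^O_{ij}(F),\dot A_b\big\rangle^2\gtrsim\log(1/\delta).\tag{12}$$

*Proof.* Let $W$ be the initial speed of $Y(Oe^{tL_b})$, computed by the chain rule. Because of the cutoff, the terms not involving $J$ are $O(1)$. Since $\delta\le c_0$, it suffices to prove $\mathbb EW^2\gtrsim\log(1/\delta)$.

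Let $R$ range over the orthogonal transformations of the coordinates $k,k+1,b$. The matrix $A_{OR}$ and its tied plane depend on $R$ only through $x=Re_b\in S^2$. In the coordinates $O$, that plane is the tangent plane $x^\perp$. We may therefore regard $Y(OR)$ as a $3\times3$ matrix $Y(x)$ indexed by the sphere.

Every unit-speed great-circle arc has the form $Re^{tL_b}e_b$. By Haar invariance, the speed of $Y$ at each fixed point of such an arc has the law of $W$. Almost surely, the change in $Y$ between the ends of a fixed arc is at most the integral of this speed. Indeed, by mollification and Fubini's theorem, a $W^{1,1}_{\rm loc}$ map obeys the fundamental theorem of calculus along almost every translate of a fixed smooth curve, and $E$ has a density.

Let $C\le t\le c/\sqrt\delta$, for suitable absolute constants $C$ and $c$. Choose a geodesic triangulation of $S^2$ with edges of length at most $1/(20t)$, with $O(t^2)$ vertices, and with total edge length $O(t)$. With probability at least $1/2$, all its vertices are good.

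On this event, $Y$ changes by more than $1/10$ across some edge. Suppose it does not, and interpolate the vertex values linearly. By Lemma 12, on each triangle the interpolant is within $1/5$ of some $vv^{\mathrm T}$, where $v$ is a unit tangent vector at a vertex. Symmetrize the interpolant and compress it to the tangent plane at each point. For large $C$, the result has a simple top eigenvalue everywhere. Its top eigenspaces form a continuous line field on $S^2$, which contradicts the Poincaré–Hopf theorem.

On an edge with change above $1/10$, the points of speed at most $t$ contribute at most $1/20$. Summing over all edges and taking expectations gives
$$t\,\mathbb E[W\mathbf 1\{W>t\}]\gtrsim1 .$$
Therefore
$$\mathbb EW^2=\int_0^\infty\mathbb E[W\mathbf 1\{W>t\}]\,dt\gtrsim\int_C^{c/\sqrt\delta}\frac{dt}t\gtrsim\log\frac1\delta .$$
For $\delta=0$ the integral diverges. □

The input $A_O+E$ has a density, so the bounds in Definition 1 apply to it. Since $d\ge3$, some $b$ has $|s_b-1|=\Delta$. For that $b$, the left side of (12) is $O(\mathcal V_{\rm fwd}\Delta^2)$. This proves the forward bound of Theorem 2.

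## 5 Reverse Mode AD

### 5.1 The Lower Bound

The four losses in (12) do not depend on $b$, and the directions $\dot A_b$ are mutually orthogonal. A backward pass therefore collects the contributions of all $d-2$ spheres at once. Divide (12) by $\|\dot A_b\|^2=2(s_b-1)^2$, sum over $b$, and apply Bessel's inequality:
$$\mathcal V_{\rm rev}\gtrsim\sum_{i,j}\mathbb E\|J^{\mathrm T}\nabla\ell^O_{ij}(F)\|^2\gtrsim\log\frac1\delta\sum_{b\ne k,k+1}\frac1{(s_b-1)^2}.$$
Each of the $d-2$ terms in the last sum is at least $1$, and at least $k/2$ of them equal $\Delta^{-2}$. The sum is thus $\gtrsim d+k/\epsilon^2$. This completes the proof of Theorem 2. □

### 5.2 The Upper Bound

Return to the construction of Section 3. Substituting $\dot X=\dot UU+U\dot U$ and $\dot S=\dot UV+U\dot V$ in (9) gives
$$\|\dot P\|\lesssim\|\dot U\|+\|\dot UVZ\|+\|\dot VZ\|+\|\dot UZ\|\,\|UZ\| .$$
Row $b$ of $Z$ has squared norm $N_{bb}$, and $\|UZ\|^2=\sum_ax_aN_{aa}$. By (4),
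$$\sup_{\|\dot A\|=1}\|\dot P\|^2\lesssim\Big(\sum_b\alpha_b(1+N_{bb})\Big)\Big(1+\sum_ax_aN_{aa}\Big).$$
Since $\sum_ax_a=k+r$, inequalities (5), (7) and (10) give
$$\mathbb E\sup_{\|\dot A\|=1}\|J\dot A\|^2\lesssim k\Big(d+\frac k{\epsilon^2}\Big)\log\frac1\delta .$$
This bounds $\mathcal V_{\rm rev}$, even though the incoming gradient $\nabla\ell(F)$ depends on the seed. The proof of Theorem 3 is complete. □

## 6 Related Work

Liao et al. (2020) treat regression, and their bounds depend on the conditioning of the input. Backpropagation through the SVD (Ionescu et al., 2015) is usually stabilized by altering the backward formula, using power iteration, Taylor expansion or Tikhonov regularization (Wang et al., 2019, 2021; Parkina et al., 2026). Near a tie, these rules no longer return the derivative of the computed output.

Drineas and Ipsen (2019) show that low-rank approximation errors are stable without a gap. Woodruff and Zhou (2026) bound the total movement of a near-optimal subspace under row insertions. Kumabe and Yoshida (2023) study Lipschitz randomized algorithms for graph problems. Random smoothing of optimizers appears in Berthet et al. (2020), and a rank-one sketch of a spectral filter in Carmon et al. (2019). We know of no earlier gap-free second moment bounds, upper or lower, for pathwise derivatives of a $(1+\epsilon)$-accurate rank-$k$ output.

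Several of our tools have precedents. The logarithmic energy of a topological defect is classical in Ginzburg–Landau theory (Sandier, 1998; Jerrard, 1999), and Lemma 13 is a probabilistic version of it. Lavenant (2019) showed that a measure-valued map of finite energy need not lift to a random map of the same energy. The exponent in Lemma 9 is the usual level repulsion of real symmetric matrices, and moving eigenvalues to bound a gap probability is an idea also used by Mangoubi and Vishnoi (2023). Step 2 is a padded Gaussian range finder (Halko et al., 2011). The shrinkage in Step 3 is in the spirit of Frequent Directions (Liberty, 2013).

## 7 Discussion and Future Work

Randomization removes the singular value gap from the derivative of low-rank approximation. In forward mode the optimal second moment is of order $\epsilon^{-2}\log(1/\delta)$. In reverse mode it must also grow with the dimension, whatever the running time of the algorithm.

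Three questions remain. The reverse bounds differ by a factor $k$. Theorem 4 carries only the forward guarantee. Theorem 2 concerns true derivatives of the computed map, so it leaves room for custom backward rules that are unbiased without being derivatives. Our absolute constants are large and unoptimized, and we make no claim about practical performance.
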